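\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\SAT}{\textsc{CNF-Sat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximating Shift Bribery with Few Voters:\\ Tight Black-Box and Conditional Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \SB{} one pays voters to move a preferred candidate up their rankings, and the task is to make this candidate win as cheaply as possible. Bredereck, Chen, Faliszewski, Nichterlein, and Niedermeier gave a $(1+\eps)$-approximation that uses $O^*(\lceil n/\eps+1\rceil^n)$ winner determinations for $n$ voters. We study how far this can be improved. For every monotone voting rule and arbitrary prices, splitting the budget at random lowers the number to $O^*((1+1/\eps)^{n-1})$. For algorithms that treat the rule as a black box, this is optimal up to polynomial factors. Our main result is a matching conditional bound for Maximin and Copeland, already with unit prices. For every fixed $\eps>0$, small or large, there is no $(1+\eps)$-approximation in time $O^*(\beta^n)$ with $\beta<1+1/\eps$, unless \SAT{} with clauses of unbounded width can be solved exponentially faster than by exhaustive search.
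\end{abstract}

\section{Introduction}

Many rankings are aggregated from a few sources. A jury orders hundreds of applications, a meta-search engine merges the answers of several search engines~\cite{DKNS}, and a league table combines a short list of criteria. A participant who wants to finish first has to decide how to divide a limited effort among these sources. The least effort that suffices also measures how close the participant came to winning. Elkind, Faliszewski, and Slinko~\cite{EFS} modeled this situation as follows.

\begin{center}
\begin{minipage}{0.9\linewidth}
\SB\\
\textbf{Input:} The rankings of $n$ voters, a preferred candidate $p$, and for each voter the prices of moving $p$ up by any number of positions.\\
\textbf{Task:} Make $p$ a winner at minimum total price.
\end{minipage}
\end{center}

Bredereck et al.~\cite{BCFNN} showed that having few voters does not make the problem easy: for Copeland it is $\mathsf{W[1]}$-hard with respect to $n$. They also showed that having few voters makes it approximable. Their scheme~\cite[Theorem~6]{BCFNN} rounds the prices, tries $O^*(\lceil n/\eps+1\rceil^n)$ ways of paying the voters, and returns a $(1+\eps)$-approximate solution. Its analysis uses nothing about the voting rule except monotonicity. We ask how many ways of paying the voters one really has to try, and whether an algorithm that knows the rule can do better.

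\paragraph{Related Work.}
The $\mathsf{W[1]}$-hardness was extended to Borda, and the scheme to committee elections, in~\cite{BFNT}. For Borda and all other scoring rules, Faliszewski, Manurangsi, and Sornat~\cite{FMS} found a polynomial-time approximation scheme, improving the factor~$2$ of Elkind and Faliszewski~\cite{EF}. For Copeland they proved inapproximability in polynomial time, and for the parameters ``number of unit shifts'' and ``number of affected voters''. We know of no faster scheme for the parameter $n$ under Maximin or Copeland, and of no earlier result that identifies the base of the exponential.

The closest work concerns subset problems. Esmer et al.~\cite{EKMNS} showed that, for approximating a smallest member of an upward-closed family of subsets of an $n$-element set with membership queries, the optimal base is $1+\eps^\eps/(1+\eps)^{1+\eps}$. Their upper bound extends to weights~\cite{EKMNSw}, and so covers \SB{} with all-or-nothing prices. This base is less than both $2$ and $1+1/(e\eps)$. Cygan et al.~\cite{Cygan} derived tight bases for exact covering problems from the hardness of satisfiability. Karthik, Laekhanukit, and Manurangsi~\cite{KLM} used codes to obtain parameterized inapproximability of covering from hypotheses without a gap.

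\paragraph{Our Contributions.}
We show that the base for \SB{} is $1+1/\eps$, in the following three senses (see Table~\ref{tab:results}).
\begin{enumerate}
\item For every monotone rule and arbitrary prices, a randomized algorithm needs $O^*((1+1/\eps)^{n-1})$ winner determinations. For fixed $\eps$, every base above $1+1/\eps$ can be achieved deterministically.
\item No algorithm that treats the rule as a black box saves more than a polynomial factor, even for unit prices. This is unconditional.
\item For Maximin and Copeland with unit prices, and for every fixed $\eps>0$, a base below $1+1/\eps$ would give a base below~$2$ for \SAT{} with unbounded clause width.
\end{enumerate}
For example, unless \SAT{} has such an algorithm, the optimal bases for the ratios $1.1$, $2$, and $11$ are $11$, $2$, and $1.1$. The hard elections have up to $2^{\delta n}$ candidates, for a small constant $\delta>0$.

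\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
rule & prices & base & source\\
\midrule
monotone, black box & unit or arbitrary & $1+1/\eps$ & Thms~\ref{thm:alg}, \ref{thm:box}\\
Maximin, Copeland & unit or arbitrary & $1+1/\eps$ $(\dagger)$ & Thms~\ref{thm:alg}, \ref{thm:main}\\
monotone & all-or-nothing & $\le 1+\eps^\eps/(1+\eps)^{1+\eps}$ & \cite{EKMNS,EKMNSw}\\
Borda & arbitrary & $1$ & \cite{FMS}\\
\bottomrule
\end{tabular}
\caption{The infimum of all $\beta$ for which a $(1+\eps)$-approximation runs in time $O^*(\beta^n)$, for fixed $\eps>0$, counting a winner determination as one step. The lower bound in $(\dagger)$ assumes the \SAT{} hypothesis of Section~\ref{sec:sat}.}
\label{tab:results}
\end{table}

The third result is the main one. Its reduction has to create a gap of $1+\eps$ while storing almost $\log_2(1+1/\eps)$ variables in each voter, so it cannot lose even a constant factor. The natural approach stores separate parts of an assignment in separate groups of voters. This loses a constant factor, because the briber can spend the whole surplus on some of the groups. We instead write the payments as a sum of many thin layers, each of which groups the voters differently. The surplus can then be concentrated with respect to only a few layers, and the information in the layers adds up to the required amount.

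Several ingredients come from coding theory. The quantity $\log_2(1+1/\eps)$ is the capacity of the channel with additive exponential noise~\cite{Verdu}. Removing layers one at a time is successive decoding of a superposition code~\cite{Cover}, and geometrically decreasing layers were used for Gaussian noise by Joseph and Barron~\cite{JB}. Spreading adversarial noise by an expander is a standard device, as in~\cite{AEL}. Here the noise is adversarial and the decoding has to be local.

\paragraph{Article Outline.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} treats arbitrary monotone rules, and Section~\ref{sec:concrete} treats Maximin and Copeland. Section~\ref{sec:concl} lists open questions. The appendix constructs an auxiliary code from known techniques.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\NN=\{0,1,\dots\}$. For a nonnegative vector $x$, its \emph{mass} $|x|$ is the sum of its entries, and $x_S$ is its restriction to a set $S$ of coordinates. Vectors are compared coordinatewise. The notation $O^*$ hides factors polynomial in the input length.

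\subsection{Elections and Voting Rules}

An election $E$ consists of $m$ candidates and $n$ voters, each of whom ranks all candidates. Let $N_E(c,c')$ be the number of voters who rank $c$ above $c'$. A voting rule returns a nonempty set of winners. It is \emph{anonymous} if it ignores the order of the voters. It is \emph{monotone} if a winner remains a winner after being moved up in one vote.

The \emph{Maximin} score of $c$ is $\min_{c'\ne c}N_E(c,c')$. The \emph{Copeland} score of $c$ is the number of candidates $c'$ with $N_E(c,c')>n/2$, plus a fixed amount from $[0,1]$ for each tie. Our results hold for every choice of this amount. Under both rules all candidates of maximum score win, and both rules are monotone.

\subsection{Shift Bribery}

An instance consists of an election $E$, a candidate $p$, and for each voter $i$ a nondecreasing integer price function $\pi_i$ with $\pi_i(0)=0$. A \emph{shift action} $s\in\NN^n$ moves $p$ up by $s_i$ positions in vote $i$, at most to the top. It costs $\sum_i\pi_i(s_i)$ and is \emph{successful} if $p$ wins the resulting election. The least cost of a successful action is $\OPT$. A \emph{$(1+\eps)$-approximation} returns a successful action of cost at most $(1+\eps)\OPT$ whenever a successful action exists. A randomized one has to do so with probability at least $2/3$. Throughout, $\eps$ is rational.

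\emph{Unit prices} are given by $\pi_i(j)=j$. They are both convex and sortable in the sense of~\cite{BCFNN}. With \emph{all-or-nothing prices}, each voter charges the same for all nonzero shifts.

\subsection{Satisfiability and Expanders}\label{sec:sat}

\SAT{} asks whether a formula $F$ in conjunctive normal form on $v$ variables is satisfiable. The number and the width of the clauses are unrestricted. The \emph{\SAT{} hypothesis}~\cite{Cygan} states that for no $\sigma<1$ can this be decided in time $2^{\sigma v}|F|^{O(1)}$. The algorithms that refuted the Exponential Time Hypothesis in 2026 concern clauses of fixed width and leave this hypothesis open~\cite[Section~1.2]{MIT}.

We use one external theorem, due to Marcus, Spielman, and Srivastava~\cite{MSS} and made algorithmic by Cohen~\cite{Cohen}. For every fixed $D\ge3$ and all sufficiently large $\nu$, one can construct in polynomial time a $D$-regular bipartite multigraph with $\nu$ vertices on each side whose biadjacency matrix, divided by $D$, has second singular value at most $2/\sqrt D$. We call it a \emph{$D$-regular expander}.

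\section{Arbitrary Monotone Rules}\label{sec:general}

\subsection{A Faster Approximation Scheme}

As in~\cite{BCFNN}, we give each voter an allowance and buy the longest shift that it pays for. We choose the allowances by splitting the budget uniformly at random.

\begin{theorem}\label{thm:alg}
Consider \SB{} with a monotone rule and arbitrary prices. Let $P$ be the cost of moving $p$ to the top of all votes.
\begin{enumerate}[i)]
\item There is a randomized $(1+\eps)$-approximation that uses $O((1+1/\eps)^{n-1}\log^2(P+2))$ winner determinations.
\item For fixed $\eps>0$ and $\beta>1+1/\eps$, there is a deterministic $(1+\eps)$-approximation that uses $O^*(\beta^n)$ winner determinations.
\end{enumerate}
Both algorithms spend polynomial time per winner determination.
\end{theorem}

\begin{proof}
For a vector $y\ge0$, let $s(y)$ be the action that buys from each voter $i$ the longest shift of price at most $y_i$. By monotonicity, $s(y)$ is successful whenever $y$ dominates the payments of a successful action. After checking $s(0)$ and the action that moves $p$ to the top everywhere, we may assume that $1\le\OPT\le P$. Let $s^*$ be optimal.

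(i) Put $K=\lceil 2n(n+1)/\eps\rceil$ and $S=\lfloor(1+\eps)K\rfloor$. A \emph{trial} for an integer budget $B\ge1$ draws $y$ uniformly from $\{y\in\NN^n:|y|=S\}$ and checks $s(By/K)$. This action costs at most $(1+\eps)B$.

Suppose that $B\ge\OPT$, and put $x_i=\lceil K\pi_i(s_i^*)/B\rceil$. Then $|x|\le K+n$, and the trial succeeds if $y\ge x$. With $D=S-K-n\ge\eps K(1-\frac1{2n})$, we get
\begin{equation}\label{eq:trial}
\Pr[y\ge x]\ \ge\ \frac{\binom{D+n-1}{n-1}}{\binom{S+n-1}{n-1}}\ \ge\ \Big(\frac DS\Big)^{n-1}\ \ge\ \frac12\Big(1+\frac1\eps\Big)^{-(n-1)}.
\end{equation}
Run a binary search for $B$ between $0$ and $P$, with $O((1+1/\eps)^{n-1}\log(P+2))$ trials for each tested value. With probability at least $2/3$, every tested value $B\ge\OPT$ has a successful trial. The lower end of the search interval then stays below $\OPT$. Hence the search ends with some $B\le\OPT$ and a successful action of cost at most $(1+\eps)B$.

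(ii) Choose $\eps'<\eps$ with $1+1/\eps'<\beta$, and $\zeta>0$ with $(1+\eps')(1+\zeta)\le1+\eps$. Apply~\eqref{eq:trial} with $\eps'$ in a constant dimension $g$, and take a union bound over the at most $(K+g+1)^g$ vectors $x$. This gives a set $\mathcal Y$ of $g^{O(1)}(1+1/\eps')^g$ vectors of mass at most $1+\eps'$ such that every nonnegative vector of mass at most $1$ is dominated by one of them.

Split the voters into $t=\lceil n/g\rceil$ groups of size at most $g$. To test $B$, guess what $s^*$ spends on each group, rounded up to a multiple of $\zeta B/t$, with total at most $(1+\zeta)B$. There are at most $2^{t/\zeta+2t}$ guesses. For each guess, try all ways of giving each group a member of $\mathcal Y$ scaled by its amount. Every action tried costs at most $(1+\eps)B$, and one succeeds if $B\ge\OPT$. Their number is at most $(2^{1/\zeta+2}|\mathcal Y|)^t$, which is $O(\beta^n)$ for large $g$. Binary search finishes the proof.
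\end{proof}

\subsection{A Black-Box Lower Bound}

Following the argument for subsets in~\cite{EKMNS}, we hide a single cheap solution in the rule. The hidden solution bribes a suitable number of voters and divides its cost among them at random.

\begin{theorem}\label{thm:box}
For all $n\ge1$ and $\eps>0$ there is an instance with $n$ voters and unit prices with the following property. Suppose that a randomized algorithm accesses the rule only through winner determinations and is a $(1+\eps)$-approximation for every anonymous monotone rule. Then its worst-case number of winner determinations on this instance is at least
\[
\frac{(1+1/\eps)^{n-1}}{9n^2(1+\eps)}-1 .
\]
\end{theorem}

\begin{proof}
Put $B=\lceil2n^2(1+1/\eps)\rceil$ and $D=\lfloor\eps B\rfloor$. The election $E$ has $B+D+2$ candidates and $n$ pairwise different votes, all with $p$ last. Thus a shift action can be read off from the multiset of the resulting votes.

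Fix $k\in[n]$. Let $\mathcal X$ be the set of vectors in $\NN^n$ of mass $B$ with exactly $k$ nonzero entries, so that $|\mathcal X|=\binom nk\binom{B-1}{k-1}$. For $x\in\mathcal X$ define a rule $\mathcal R_x$ as follows. On the candidate set of $E$, all candidates other than $p$ always win. Candidate $p$ wins if and only if the votes arise from $E$, up to their order, by an action $s$ with $s\ge x$ or $|s|>B+D$. On other candidate sets everybody wins. The rule $\mathcal R_\emptyset$ is defined in the same way without the option $s\ge x$. All these rules are anonymous and monotone. Under $\mathcal R_x$ we have $\OPT=B$, so the algorithm has to return some $s\ge x$ with $|s|\le B+D$.

A vector $s$ with $|s|\le B+D$ dominates at most $\binom{D+k}k$ members of $\mathcal X$. To see this, assume without loss of generality that $|s|=B+D$. Encode $x\le s$ by writing, for $i=1,\dots,n$, first $s_i-x_i$ zeros and then, if $x_i>0$, a one. The string has $D$ zeros and $k$ ones. It determines $x$, because the part for voter $i$ ends at a one or after $s_i$ zeros, whichever comes first.

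Let the algorithm make at most $Q$ calls. Fix its random bits and run it with $\mathcal R_\emptyset$. It queries or outputs at most $Q+1$ actions of mass at most $B+D$. If none of them dominates $x$, then the run with $\mathcal R_x$ is the same and its output is wrong. Averaging over $x$ and the random bits gives $Q+1\ge\frac23|\mathcal X|/\binom{D+k}k$. Moreover,
\[
\frac{|\mathcal X|}{\binom{D+k}k}
=\frac{n\binom{n-1}{k-1}}{D+k}\prod_{j=1}^{k-1}\frac{B-j}{D+k-j}
\ \ge\ \frac{n\binom{n-1}{k-1}\eps^{-(k-1)}}{6n^2(1+\eps)},
\]
since $D+k\le3n^2(1+\eps)$ and each factor is at least $\frac{B-n}{\eps B+n}\ge\frac1\eps(1-\frac1{2n})$. By the binomial theorem, the last numerator is at least $(1+1/\eps)^{n-1}$ for some $k\in[n]$.
\end{proof}

\section{Maximin and Copeland}\label{sec:concrete}

Theorem~\ref{thm:box} says nothing about a fixed rule, and for Borda the bound can be beaten~\cite{FMS}. We now show that beating it for Maximin or Copeland requires a faster algorithm for \SAT.

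\begin{theorem}\label{thm:main}
Fix $\eps>0$ and $\beta>1$. Suppose that Maximin or Copeland \SB{} with unit prices has a $(1+\eps)$-approximation that runs in time $O^*(\beta^n)$. Then \SAT{} can be solved in time $2^{\sigma v}|F|^{O(1)}$ for every
\[
\sigma>\frac{\log\beta}{\log(1+1/\eps)} .
\]
The algorithm for \SAT{} is randomized only if the approximation is.
\end{theorem}

Together with Theorem~\ref{thm:alg}, this gives the following.

\begin{corollary}\label{cor:main}
Assume the \SAT{} hypothesis and fix $\eps>0$. For Maximin and Copeland, with unit, convex, sortable, or arbitrary prices, the infimum of all $\beta$ that admit a deterministic $(1+\eps)$-approximation in time $O^*(\beta^n)$ is $1+1/\eps$.
\end{corollary}

\subsection{The Reduction}

The reduction encodes truth assignments as budget splits. A split that overspends by a factor of at most $1+\eps$ points to only a constant number of assignments. Moreover, a few voters witness this for any small set of variables. We prove the following statement in Section~\ref{sec:enc}.

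\begin{proposition}\label{prop:enc}
Let $\eps>0$ and $0<\rho<\log_2(1+1/\eps)$. There are integers $\Lambda$ and $L$ such that for every $\delta>0$ there is a $\delta'\in(0,\delta]$ with the following property. For all sufficiently large $v$, one can construct in time $O(2^{\delta v})$ an integer $T$ and a map $X\colon\{0,1\}^v\to\{0,\dots,\Lambda\}^n$, with $n=\Theta(v)$ and $n\le v/\rho$, such that:
\begin{enumerate}[i)]
\item $|X(a)|=T$ for all $a$, and each coordinate of $X(a)$ is an explicitly given function of at most $\Lambda$ parities of bits of $a$.
\item For every $y\in\NN^n$ with $|y|\le(1+\eps)T$ there are $a^1,\dots,a^L\in\{0,1\}^v$ as follows. For every $A\subseteq[v]$ with $|A|\le\delta'v$ there is an $S\subseteq[n]$ with $|S|\le\delta n$ such that every $a$ with $X(a)_S\le y_S$ agrees on $A$ with one of $a^1,\dots,a^L$.
\end{enumerate}
\end{proposition}

The proof of Theorem~\ref{thm:main} refutes a short list of assignments by testing several clauses at once, in the spirit of~\cite{BK}. It also uses the walls of filler candidates from~\cite{BCFNN}.

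\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eps'>\eps$ and $0<\rho<\log_2(1+1/\eps')$ with $(\log_2\beta)/\rho<\sigma$. Apply Proposition~\ref{prop:enc} to $\eps'$ and $\rho$, with a constant $\delta\le1/4$ that we fix at the end. By appending a coordinate in which $X$ is always zero, if needed, make $n$ even for Maximin and odd for Copeland. Put $h=\lfloor n/2\rfloor$.

\paragraph{Shortening the clauses.}
We use Schuler's branching~\cite{Schuler}. Put $\omega=\lfloor\delta'v/L\rfloor$, and assume that no clause contains a variable twice. While some clause has more than $\omega$ literals, pick $\omega$ of them. In one branch, replace the clause by their disjunction. In the other, set them all to false and simplify. A path takes the first branch at most once per clause and the second at most $v/\omega=O(1)$ times. So there are polynomially many leaves, and the formula is satisfiable if and only if one of the leaves is. We treat each leaf separately and assume from now on that $F$ has width at most $\omega$.

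\paragraph{Forbidden patterns.}
A \emph{pattern} is a pair $(S,z)$ with $S\subseteq[n]$, $|S|\le\delta n$, and $z\in\{0,\dots,\Lambda-1\}^S$. It is \emph{forbidden} if $F$ has $L$ clauses, not necessarily distinct, such that no assignment $a$ with $X(a)_S\le z$ satisfies all of them.

There are at most $(e\Lambda/\delta)^{\delta n}$ patterns. For a given pattern and $L$ clauses, the condition involves at most $\Lambda\delta n$ parities and $\delta v$ variables. We can enumerate their values and check consistency by Gaussian elimination. Hence all forbidden patterns can be listed in time $2^{O(\delta\log(1/\delta)v)}|F|^{O(1)}$, where the constant in the first exponent does not depend on $\delta$.

\paragraph{The election.}
The candidates are $p$, a rival $d$, two \emph{twins} for each forbidden pattern, and fillers. Let $Z$ be the total number of twins. Let $M$ be the least integer greater than $Z$ with $(1+\eps)M\le(1+\eps')(M-Z)$, so that $M=O(Z+1)$. Voter $i\in[n]$ ranks the candidates other than $d$ as
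\[
\text{parked twins}\succ\text{wall}\succ\text{rung }\Lambda\succ\dots\succ\text{rung }1\succ p\succ\text{all others}.
\]
The first $h$ voters put $d$ at the top, and the others put $d$ directly below $p$. The parts of the votes are filled as follows.
\begin{enumerate}[i)]
\item For each forbidden pattern $(S,z)$, choose a set $S^+\supseteq S\cup\{1\}$ of exactly $h+1$ voters. Each voter $i\in S$ puts the two twins of the pattern in rung $z_i+1$. The voters in $S^+\setminus S$ park them. All other voters rank them below $p$.
\item Each rung is padded with fillers to exactly $M$ candidates, with its twins at the top. Each wall consists of $\lceil(1+\eps)MT\rceil$ fillers. Every filler is above $p$ in exactly one vote.
\end{enumerate}
We use unit prices and call a shift action \emph{cheap} if it costs at most $(1+\eps)MT$. A cheap action passes no candidate above a wall. We claim that after a cheap action
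\begin{enumerate}[(a)]
\item $p$ wins if it has passed every twin at least once, and
\item $p$ does not win if it has passed neither twin of some pattern.
\end{enumerate}
For Maximin, $n=2h$. Candidate $p$ is preferred to $d$ by $h$ voters, to a filler by at least $n-1$, to a passed twin by at least $h$, and to any other twin by $h-1$. In case~(a), $p$ has score $h$ and nobody has more. In case~(b), $p$ has score $h-1$, while $d$ still heads $h$ votes and has score at least $h$.

For Copeland, $n=2h+1$ and there are no ties. Candidate $p$ beats $d$, the fillers, and exactly the twins it has passed. So in case~(a), $p$ beats everybody. Every candidate other than $p$ and $d$ is below $d$ in the first $h$ votes and in at least one further vote; for twins this holds because $1\in S^+$. So $d$ loses only one contest, whereas in case~(b) $p$ loses at least two. This proves the claim.

We now show that $F$ is satisfiable if and only if there is a cheap successful action, and that in this case $\OPT\le MT$.

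\medskip\noindent``$\Rightarrow$'':
Let $a$ satisfy $F$, and shift $p$ by $M\cdot X(a)_i$ positions in each vote $i$. This costs $MT$. For each forbidden pattern $(S,z)$ there is an $i\in S$ with $X(a)_i>z_i$, and $p$ passes both twins in vote $i$. By~(a), $p$ wins.

\medskip\noindent``$\Leftarrow$'':
Let $F$ be unsatisfiable and let $s$ be cheap. Put $y_i=\lfloor s_i/(M-Z)\rfloor$. Then $|y|\le(1+\eps')T$, so Proposition~\ref{prop:enc} provides assignments $a^1,\dots,a^L$. For each of them choose a clause that it violates. These clauses contain a set $A$ of at most $L\omega\le\delta'v$ variables. Take the corresponding set $S$. Remove from it all $i$ with $y_i\ge\Lambda$, which does not change the condition $X(a)_S\le y_S$. Every $a$ that meets this condition violates a chosen clause, so $(S,y_S)$ is forbidden. To pass one of its twins, $s$ would need
\[
s_i>(y_i+1)M-Z\ge(y_i+1)(M-Z)
\]
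for some $i\in S$, contrary to the definition of $y_i$. By~(b), $s$ is not successful.

\medskip
Thus $F$ is satisfiable if and only if the approximation returns a cheap successful action, which we can check. For a randomized approximation, this test has one-sided error at most $1/3$. The election has $O(n^2(Z+1))$ candidates, so the total running time is
\[
\beta^{v/\rho+1}\cdot2^{O(\delta\log(1/\delta)v)}\cdot|F|^{O(1)}.
\]
For small enough $\delta$, this is at most $2^{\sigma v}|F|^{O(1)}$.
\end{proof}

In the Copeland instance, $p$ becomes a Condorcet winner in case~(a) and does not in case~(b). Also, Theorem~\ref{thm:alg} uses only that the successful actions form an upward-closed set. Hence Corollary~\ref{cor:main} holds, under the same hypothesis, for approximating the Dodgson score, which is the least number of unit shifts that make $p$ a Condorcet winner.

\subsection{Encoding Assignments as Budget Splits}\label{sec:enc}

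The map $X$ is the composition of two maps. Both deal with words over the alphabet $\Sigma=\{0,1\}^b$, for a large constant $b$. The next lemma turns words into budget splits and is the source of the base $1+1/\eps$. It is important that its list size $\ell$ does not depend on $b$.

\begin{lemma}\label{lem:layers}
Let $\eps,\eta>0$ and $0<\rho<\log_2(1+1/\eps)$. There are integers $J$ and $\ell$ such that for every sufficiently large $b$ there is an integer $\Lambda$ with the following property. For every sufficiently large multiple $N$ of $J$, one can construct in polynomial time an integer $T$ and a map $\Phi\colon\Sigma^N\to\{0,\dots,\Lambda\}^n$, with $n=\Theta(N)$ and $n\le bN/\rho$, such that:
\begin{enumerate}[i)]
\item $|\Phi(w)|=T$ for all $w$, and each coordinate of $\Phi(w)$ depends on at most $J$ symbols of $w$.
\item If $y\in\NN^n$ and $|y|\le(1+\eps)T$, then all but at most $\eta N$ positions $x\in[N]$ have a set $S_x\subseteq[n]$ of size at most $\Lambda$ for which $\{w_x:\Phi(w)_{S_x}\le y_{S_x}\}$ has at most $\ell$ elements.
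\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=\ln(1+1/\eps)$. Choose $\gamma>0$ with $(1-3\gamma)\lambda>\rho\ln2$, and put $\zeta=\gamma e^{-\lambda}$. By decreasing $\eta$, assume that $\eta\le\zeta/(4\lambda)$. Let $H$ be an integer that is large in terms of these constants, and let $b$ be large in terms of $H$. Put
\[
J=\lfloor\lambda(H-1)\rfloor,\qquad \kappa=16^{J-1},\qquad k=\Big\lceil\frac{b\ln2}{(1-3\gamma)\kappa}\Big\rceil,\qquad g=Hk,
\]
and for $j\le J+1$ define the integers
\[
R_j=H^{J+1}(1-1/H)^{j-1}k,\qquad B_j=R_j/H .
\]
For $j\le J$ we have $R_{j+1}=R_j-B_j$ and $B_j\ge Hk$. We also have $R_{J+1}\ge e^{-\lambda}R_1$, and so
\begin{equation}\label{eq:mass}
B_1+\dots+B_J=R_1-R_{J+1}\le R_1/(1+\eps).
\end{equation}
Layer $j$ will spend $B_j$ on each group of $g$ coordinates. One should think of $R_j$ as the money left in such a group after the earlier layers have been removed.

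\paragraph{One layer.}
Let $\mathcal X_j$ be the set of vectors in $\NN^g$ of mass $B_j$ with exactly $k$ nonzero entries. Then
\[
|\mathcal X_j|=\binom gk\frac k{B_j}\binom{B_j}k\ \ge\ \frac k{B_j}\cdot\frac{\big((1-1/H)^2kR_j\big)^k}{k!^2}.
\]
A vector $z\in\NN^g$ dominates $\sum_{|K|=k}\prod_{i\in K}z_i\le|z|^k/k!$ vectors with exactly $k$ nonzero entries. We have $k!\le ek(k/e)^k$, and $eB_j(1-1/H)^{-2k}\le e^{\gamma k}$ because $H$ and $k$ are large. Writing $\|z\|=\min\{|z|,3R_1\}$, we obtain for a uniformly random $\xi\in\mathcal X_j$ that
\begin{equation}\label{eq:fit}
\Pr[\xi\le z]\ \le\ e^{\gamma k}\Big(\frac{\|z\|}{eR_j}\Big)^k .
\end{equation}
The truncation is harmless, since for $|z|\ge3R_1$ the right-hand side exceeds~$1$.

We claim that there are maps $\phi_j\colon\Sigma\to\mathcal X_j^\kappa$ and a number $\ell_0$, independent of $b$, with the following property.
\begin{quote}
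$(*)$ If $z_1,\dots,z_\kappa\in\NN^g$ and the average of the $\|z_c\|$ is at most $(1+\gamma)R_j$, then at most $\ell_0$ symbols $\tau\in\Sigma$ satisfy $\phi_j(\tau)_c\le z_c$ for all $c$.
\end{quote}
Choose all values of $\phi_j$ independently and uniformly. Relax the condition on $\tau$ by dropping the inequalities with $|z_c|\ge3R_1$. There are at most $(2^{3R_1+g}+1)^\kappa=2^{O(k\kappa)}$ relaxed conditions, where the hidden constant does not depend on $b$. By~\eqref{eq:fit} and the inequality of arithmetic and geometric means, a symbol meets a given relaxed condition with probability at most
\[
e^{\gamma k\kappa}\big((1+\gamma)/e\big)^{k\kappa}\le e^{-(1-2\gamma)k\kappa}.
\]
Since $|\Sigma|\le e^{(1-3\gamma)k\kappa}$, the probability that at least $\ell_0$ symbols meet it is at most $e^{-\gamma k\kappa\ell_0}$. A union bound proves the claim. The maps $\phi_j$ have constant size and are built into the algorithm.

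\paragraph{Adding the layers.}
Arrange the $N$ positions in $J$ layers of $N/J$ vertices each, and join consecutive layers by a $16$-regular expander. A \emph{cell} is a path that goes from the first layer to the last in $J-1$ steps, with parallel edges distinguished. We write $c_j$ for the vertex of cell $c$ in layer $j$. Every vertex lies on $\kappa$ cells, which we put in a fixed order.

Each cell owns $g$ coordinates. A vertex $x$ in layer $j$ distributes the $\kappa$ vectors of $\phi_j(w_x)$ to its cells, and each cell adds up what it receives:
\[
\Phi(w)_c=\sum_{j=1}^J\phi_j(w_{c_j})_c .
\]
Every cell has mass $B_1+\dots+B_J$, which proves~(i). There are $n=N\kappa g/J$ coordinates. As first $b$ and then $H$ tend to infinity, $bN/n=bJ/(\kappa Hk)$ tends to $(1-3\gamma)\lambda/\ln2>\rho$. So $n\le bN/\rho$.

\paragraph{Removing the layers.}
Let $|y|\le(1+\eps)T$, and put $f(c)=\min\{|y_c|,4R_1\}$. Expectations below refer to a uniformly random cell $c$. By~\eqref{eq:mass}, $\EE f\le R_1$. Going through the layers in order, call a vertex $x$ of layer $j$ \emph{good} if
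\begin{equation}\label{eq:good}
\EE\Big[f(c)-\sum_{i<j,\ c_i\text{ good}}B_i\ \Big|\ c_j=x\Big]\le(1+\gamma)R_j,
\end{equation}
and \emph{bad} otherwise. This depends only on $y$.

For a good $x$, let $S_x$ consist of the coordinates of the cells through $x$, together with the sets $S_{x'}$ of all good vertices $x'$ in earlier layers of these cells. Suppose that $\Phi(w)\le y$ on $S_x$. By induction, the at most $\kappa J$ symbols $w_{x'}$ have boundedly many possible values. Fix these values, and for each cell $c$ through $x$ put
\[
z_c=y_c-\sum_{i<j,\ c_i\text{ good}}\phi_i(w_{c_i})_c .
\]
Then $z_c\ge\phi_j(w_x)_c$. The subtracted mass is at most $R_1$, so $\|z_c\|$ is at most the quantity averaged in~\eqref{eq:good}. By $(*)$, at most $\ell_0$ values of $w_x$ remain. Hence the number of possible values of $w_x$ is bounded by some $\ell$ that depends only on $\ell_0$, $\kappa$, and $J$. The sizes $|S_x|$ and the entries of $\Phi(w)$ are bounded by some $\Lambda$ independent of $N$.

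\paragraph{Few vertices are bad.}
Suppose that more than $\eta N$ vertices are bad. Let $j^*$ be minimal such that layers $1,\dots,j^*$ contain more than $\eta N$ bad vertices. Put
\[
U(c)=\tfrac1J\,\big|\{j\le j^*: c_j\text{ is bad}\}\big|,\qquad u=\EE U .
\]
Then $\eta<u\le\eta+1/J\le2\eta$. A random cell is a random walk whose steps have second singular value at most $1/2$. So the indicators of ``$c_i$ is bad'' and ``$c_j$ is bad'' have covariance at most $2^{-|i-j|}/4$, and therefore $\operatorname{Var}U\le1/J$.

We have $\sum_{i<j}B_i=R_1-R_j$ and $B_i\le R_1/H\le\lambda R_1/J$. For $j\le j^*$, the sum in~\eqref{eq:good} is therefore at least $R_1-R_j-\lambda R_1U(c)$. It follows that every bad vertex $x$ in a layer $j\le j^*$ satisfies
\[
\EE[\,f/R_1-1+\lambda U\mid c_j=x\,]>\gamma R_j/R_1\ge\zeta .
\]
Multiply by $\Pr[c_j=x]/J$ and sum over these vertices. Since $\EE f\le R_1$ and $0\le f/R_1\le4$, this gives
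\[
\zeta u<\EE[(f/R_1-1+\lambda U)\,U]\le\operatorname{Cov}(f/R_1,U)+\lambda\,\EE U^2\le\frac2{\sqrt J}+\lambda u^2+\frac\lambda J .
\]
As $\lambda u\le\zeta/2$, we get $\zeta\eta/2<2/\sqrt J+\lambda/J$. This is false for large $H$, which proves~(ii).
\end{proof}

Lemma~\ref{lem:layers} gives unrelated lists for most symbols and no information about the others. An outer code of rate close to~$1$ repairs both defects. A \emph{linear code} is an $\mathbb F_2$-subspace of $\Sigma^N$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:outer}
Let $\alpha=1/s$ for an integer $s>22$, and put $\eta=\alpha^3/4$. For every $\ell$ there are an integer $L$ and arbitrarily large $b$ for which the following holds. For every $\delta>0$ there are $\delta'>0$ and $N_0$ such that, for every multiple $N$ of $N_0$, one can construct in time $O(2^{\delta N})$ a linear code $\mathcal C\subseteq\Sigma^N$ of dimension at least $(1-22\alpha)bN$ with this property.

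Let $P\subseteq[N]$ with $|P|\ge(1-\eta)N$, and let $\mathcal L_x\subseteq\Sigma$ be a list of size at most $\ell$ for each $x\in P$. Then there are $w^1,\dots,w^L\in\Sigma^N$ as follows. For every $A\subseteq[N]$ with $|A|\le\delta'N$ there is a $Q\subseteq P$ with $|Q|\le\delta N$ such that every $w\in\mathcal C$ with $w_x\in\mathcal L_x$ for all $x\in Q$ agrees on $A$ with one of $w^1,\dots,w^L$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:enc}]
Choose $\rho'<\log_2(1+1/\eps)$ and $\alpha=1/s$ with $s>22$ and $(1-22\alpha)\rho'>\rho$. Lemma~\ref{lem:layers}, applied to $\rho'$ and $\eta=\alpha^3/4$, gives $J$ and $\ell$. Lemma~\ref{lem:outer} then gives $L$ and a value of $b$ that is large enough for Lemma~\ref{lem:layers}. That lemma in turn gives $\Lambda$, which we increase to at least $Jb$. None of these constants depends on $\delta$.

Given $\delta$, apply Lemma~\ref{lem:outer} with a sufficiently small $\delta_1>0$ to obtain $\delta_1'$ and $N_0$. Let $N$ be the least multiple of $JN_0$ with $(1-22\alpha)bN\ge v$. Gaussian elimination gives a linear map $G\colon\{0,1\}^v\to\mathcal C$ such that each bit of $a$ appears at a fixed place in $G(a)$. Put $X=\Phi\circ G$. Then~(i) holds, and $n\le bN/\rho'\le v/\rho$ for large $v$.

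For~(ii), let $|y|\le(1+\eps)T$. Lemma~\ref{lem:layers} gives a set $P$ of at least $(1-\eta)N$ positions, with lists $\mathcal L_x=\{w_x:\Phi(w)_{S_x}\le y_{S_x}\}$. Lemma~\ref{lem:outer} gives words $w^1,\dots,w^L$, and we read $a^1,\dots,a^L$ from their fixed places. Choose $\delta'\le\delta$ with $\delta'v\le\delta_1'N$ for all large $v$. A set $A$ of at most $\delta'v$ variables then occupies at most $\delta_1'N$ positions. Take the set $Q$ for these positions and put $S=\bigcup_{x\in Q}S_x$. Then $|S|\le\Lambda\delta_1N\le\delta n$. If $X(a)_S\le y_S$, then $G(a)_x\in\mathcal L_x$ for all $x\in Q$, and so $a$ agrees on $A$ with some $a^j$. For small $\delta_1$, the construction takes time $O(2^{\delta v})$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The approximation scheme of Bredereck et al.\ for few voters can be improved to base $1+1/\eps$ for all monotone rules. This is the limit for black-box algorithms and, under the \SAT{} hypothesis, for all algorithms for Maximin and Copeland. Under that hypothesis, prices matter at every ratio: for these two rules, unit prices are as hard as arbitrary ones, while all-or-nothing prices admit a strictly smaller base.

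Several questions remain. Our elections have exponentially many candidates, and we do not know the optimal base when $m$ is polynomial in $n$. Walls of fillers have no effect under all-or-nothing prices, so our proof does not show whether the base of Esmer et al.\ is optimal there for Maximin and Copeland. Finally, we do not know whether Theorem~\ref{thm:main} has a converse, that is, whether a faster algorithm for \SAT{} would give a faster approximation for these rules.

\appendix
\section{Proof of Lemma~\ref{lem:outer}}

The construction combines multiplicity codes~\cite{KSY}, expander codes with a locally correctable inner code~\cite{HOW}, alternating decoding~\cite{Zemor}, and the list decoding of tensor codes~\cite{GGR,HRW}. We give full proofs because we need to recover linearly many symbols at once, and for codewords that respect the lists only where they are read. Throughout, $\alpha=1/s$ with $s>22$, and a \emph{check} is a homogeneous linear equation over $\mathbb F_2$. The first code recovers missing symbols.

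\begin{proposition}\label{prop:erasure}
There are integers $b_0$ and $D$, depending only on $s$, such that the following holds for every multiple $b$ of $b_0$ and every sufficiently large multiple $N$ of $D$. One can construct in polynomial time a linear code $\mathcal E\subseteq\Sigma^N$ defined by at most $14\alpha bN$ checks. For every $W\subseteq[N]$ with $|W|\le\alpha^2N/2$ there are sets $\Gamma_x\subseteq[N]\setminus W$, $x\in[N]$, such that:
\begin{enumerate}[i)]
\item for $w\in\mathcal E$, the symbol $w_x$ is a function of $w_{\Gamma_x}$;
\item for every $\delta>0$ there is a $\delta'>0$, depending only on $s$ and $\delta$, such that $|A|\le\delta'N$ implies $\sum_{x\in A}|\Gamma_x|\le\delta N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q\ge32s^3$ be a power of two. Put $D=q^2$ and $b_0=\binom{s+1}2\log_2q$.

\paragraph{The inner code.}
Encode a bivariate polynomial $f$ over $\mathbb F_q$ of total degree less than $(s-3)q$ by listing, for each point $a\in\mathbb F_q^2$, the coefficients of the monomials of degree less than $s$ in $f(a+Z)$, where $Z=(Z_1,Z_2)$. Each point gets $b_0$ bits. By Hermite interpolation, the symbols at any $(1-3\alpha)q$ or more points of a line determine the restriction of $f$ to that line as a univariate polynomial.

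In particular, a polynomial with zero encoding is divisible by the equations of all $q^2+q$ lines, and hence is zero. So the encoding is injective. There are at least $(s-3)^2q^2/2$ admissible monomials, so its rate is at least $(s-3)^2/(s(s+1))\ge1-7\alpha$.

Suppose that at most $\alpha D$ points are erased, and let $a$ be any point. Fewer than $q/2$ of the $q+1$ lines through $a$ contain more than $2\alpha q$ erased points other than $a$. Choose $s$ of the remaining lines. Each has at least $q-1-2\alpha q\ge(1-3\alpha)q$ unerased points, and these determine the polynomial $t\mapsto f(a+tu)$, where $u$ is the direction of the line. Its coefficient of $t^i$ is the value at $u$ of the homogeneous part of degree $i$ of $f(a+Z)$. A binary form of degree less than $s$ is determined by its values in $s$ different directions. So the symbol at $a$ is a function of at most $sq$ unerased symbols. Taking $b/b_0$ independent polynomials gives a code over $\Sigma$ with the same properties.

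\paragraph{The whole code.}
Identify $[N]$ with the edges of a $D$-regular expander with $\nu=N/D$ vertices on each side. Let $\mathcal E$ consist of the words in which the $D$ symbols at every vertex form an inner codeword. This takes at most $14\alpha bN$ checks.

Let $U_0$ be the set of left vertices with more than $\alpha D$ edges in $W$, so that $|U_0|\le\alpha\nu/2$. Let $U_{t+1}$ be the set of vertices on the side opposite to $U_t$ with more than $\alpha D$ edges into $U_t$. If $\theta_z$ is the fraction of the edges at a vertex $z$ of that side that lead to $U_t$, then the singular value bound gives $\sum_z(\theta_z-|U_t|/\nu)^2\le4|U_t|/D$. By induction, $|U_t|\le\alpha\nu/2$ and
\[
|U_{t+1}|\le\frac{16s^2}{q^2}\,|U_t|\le\frac{|U_t|}{2sq}.
\]
Hence at most $(2sq)^{-t}N$ edges meet $U_t$.

The symbol of an edge that does not meet $U_t$ is a function of at most $(sq)^{t+1}$ symbols outside $W$. For $t=0$, use the inner code at its left end. For $t>0$, use the inner code at its end on the side of $U_t$, treat the edges into $U_{t-1}$ as erased, and apply induction. Define $\Gamma_x$ in this way, using the least $t$ for which $x$ does not meet $U_t$. Then for every $t_0$,
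\[
\sum_{x\in A}|\Gamma_x|\le(sq)^{t_0+1}|A|+\sum_{t\ge t_0}\frac{(sq)^{t+2}}{(2sq)^t}\,N=(sq)^{t_0+1}|A|+2^{1-t_0}(sq)^2N .
\]
Choosing first $t_0$ and then $\delta'$ proves~(ii).
\end{proof}

The second code links the lists. A \emph{box} in $\Sigma^t$ is a product of $t$ nonempty sets, of which at most $\alpha t$ equal $\Sigma$ and the others have size at most $\ell$.

\begin{proposition}\label{prop:box}
Let $b$ be a multiple of $s$ with $2^{\alpha b}\ge2\ell$. For every $t\ge1$, one can construct in time $2^{O(t)}$ a linear code $\mathcal D_t\subseteq\Sigma^t$, defined by $4\alpha bt$ checks, in which distinct codewords differ in more than $2\alpha t$ positions and every box contains at most $L_1=2^{s\ell}$ codewords. The hidden constant depends only on $s$, $\ell$, and $b$.
\end{proposition}

\begin{proof}
Choose the checks independently and uniformly. At most $2^t2^{2\alpha bt}\le2^{3\alpha bt}$ nonzero words have at most $2\alpha t$ nonzero symbols. The expected number of codewords among them is at most $2^{-\alpha bt}\le1/2$.

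There are at most $2^{2b\ell t}$ boxes, each of size at most $\ell^t2^{\alpha bt}\le2^{2\alpha bt}$. So the expected number of tuples of $s\ell+1$ linearly independent codewords that lie in a common box is at most $2^{2b\ell t}\,2^{-2\alpha bt(s\ell+1)}\le1/4$.

Hence some choice of checks has no such words and no such tuples, and this choice has both properties. There are $2^{O(t)}$ words and tuples to avoid, and $2^{bt}$ options for each check. The method of conditional expectations therefore finds the checks, one at a time, in time $2^{O(t)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $b$ be any multiple of $sb_0$ with $2^{\alpha b}\ge2\ell$. Choose $t$ with $L_1^2(1-\alpha)^t\le\alpha^2/4$, and put $L=L_1^t$. Given $\delta$, choose a large integer $r\ge2t/\delta$, and let $N_0$ be a large multiple of $rD$.

Arrange the $N$ positions in an array with $r$ columns. Let $\mathcal C$ consist of the words of $\mathcal E$ whose rows lie in $\mathcal D_r$ and whose columns lie in $\mathcal D_{N/r}$. This takes at most $(14+4+4)\alpha bN$ checks. The construction time is $2^{O(N/r)}N^{O(1)}$, which is $O(2^{\delta N})$ for large $r$.

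Let $P$ and the lists be given. We may assume that the lists are nonempty. Call a row or column \emph{good} if at most an $\alpha$ fraction of its positions lie outside $P$. All but an $\eta/\alpha=\alpha^2/4$ fraction of the rows are good, and the same holds for the columns. The \emph{options} of a good row or column are the codewords of $\mathcal D_r$ or $\mathcal D_{N/r}$, respectively, that respect the lists at its positions in $P$. There are at most $L_1$ of them.

Two options of a good row differ in more than $2\alpha r$ columns, and so in more than $\alpha r$ good columns. Choose $t$ good columns independently at random and call them \emph{anchors}. The probability that two options of a given good row agree on all anchors is at most $L_1^2(1-\alpha)^t\le\alpha^2/4$. Fix anchors for which this happens in at most an $\alpha^2/4$ fraction of the rows. Let $W$ be the union of these rows and of the rows that are not good. Then $|W|\le\alpha^2N/2$, and Proposition~\ref{prop:erasure} provides sets $\Gamma_x$. Extend its recovery functions arbitrarily to all inputs.

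There are at most $L$ ways to choose one option for each anchor. For each such choice $j$, fill every row outside $W$ with its unique option that matches the anchors, or arbitrarily if there is none. Define $w^j_x$, for every $x\in[N]$, by applying the recovery function of $x$ to these rows.

By Proposition~\ref{prop:erasure}, we can choose $\delta'$ such that $|A|\le\delta'N$ implies $\sum_{x\in A}|\Gamma_x|\le\delta N/(2r)$. For such a set $A$, let $Q$ consist of the positions of $P$ that lie in an anchor or in a row that meets $\bigcup_{x\in A}\Gamma_x$. Then $|Q|\le tN/r+\delta N/2\le\delta N$.

Let $w\in\mathcal C$ respect the lists on $Q$. Its anchor columns are options, so they form one of the choices $j$. Each of its rows that meets $\bigcup_{x\in A}\Gamma_x$ lies outside $W$ and is an option that matches the anchors. It is therefore the row used to define $w^j$. Hence $w_x=w^j_x$ for all $x\in A$.
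\end{proof}

\end{document}
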